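# Randomized orthogonalization process with dimension-free loss of orthogonality

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

Randomization lowers the cost of the *Gram-Schmidt* process. The RGS-L2 algorithm of Jang and Grigori factorizes an $n\times m$ matrix $W$ in about $3nm^2$ flops. Its stated loss of orthogonality is $O(nm^{3/2})\bar u$ under the condition $O(n^2m^3)\kappa(W)\bar u<1$, where $\bar u$ is the unit round-off. We remove both the dimension factor from the bound and the condition number from the hypothesis. For a fixed sampling rate $p$, our algorithm takes $(3+O(p))nm^2+O(nm)$ expected flops, plus a term polynomial in $m$ and independent of $n$. With high probability, it returns floating-point factors with $\|I-Q^TQ\|\le22\bar u$ and columnwise relative residuals at most $(5p^{-1/2}+15)\bar u$. The input may have any rank and may be generated adaptively. For fixed $p$, this pair of bounds is optimal up to a constant. We assume binary round-to-nearest arithmetic without underflow or overflow, and that $m^{3/2}\bar u$ is small up to logarithmic factors. No statistical model of rounding errors is assumed. The algorithm rounds some rows of $Q$ after the last step. A variant that finalizes each column immediately loses at most $5\sqrt{\ln(20m/\delta)}\,\bar u$ of orthogonality with probability $1-\delta$. The cost statements are asymptotic and concern tall matrices.

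**Keywords:** Randomized Gram-Schmidt process, Reorthogonalization, Compensated summation, Round-off error analysis, GMRES

**MSC:** 65F25, 65G50, 65F10, 68W20

## 1 Introduction

Krylov subspace methods orthogonalize vectors that arrive one at a time. The classical Gram-Schmidt algorithm with reorthogonalization (CGS2) and the Householder algorithm both produce an explicit basis of $m$ vectors in $\mathbb R^n$ with about $4nm^2$ flops. Their standard bounds on the loss of orthogonality are $O(nm^{3/2})\bar u$ [3, 4].

Balabanov and Grigori [2] introduced the *randomized Gram-Schmidt* (RGS) algorithm, which computes a sketched orthonormal basis in $nm^2$ flops. With two precisions and a probabilistic rounding model, their bounds are independent of $n$ but polynomial in $m$. Jang and Grigori [1] added an $l_2$ reorthogonalization and obtained RGS-L2, at a cost of $3nm^2$ flops. Their Theorems 3 and 4 state that

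$$\|I_m-Q^TQ\|\le O(nm^{3/2})\bar u\qquad\text{if}\qquad O(n^2m^3)\kappa(W)\bar u<1 .$$

Randomized Cholesky QR [6, 7] has the same leading cost when all columns are known in advance, and its error bounds also grow polynomially with the dimensions. Connolly and Higham [5] reduced the constant $nm$ in the backward error of Householder QR to $\sqrt{nm}$, under assumptions that include mean independent rounding errors of mean zero.

In this paper, we show that the dimension factors can be removed at nearly the leading cost of RGS-L2. Our algorithm, RGS with *sampled compensation* (RGS-SC), has three ingredients.

1. It measures the rounding errors of a random fraction $O(p)$ of its operations. This makes the leading error of each matrix-vector product provably unbiased in round-to-nearest arithmetic.
2. It reorthogonalizes by a sparse correction, which prevents earlier losses of orthogonality from spreading to later columns.
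3. It keeps the rows of large leverage in two words and rounds them separately, either after the last step (RGS-SCD, deferred) or at once (RGS-SCI, immediate).

Our main result is Theorem 3. Under condition (4.1), which involves the dimensions and the precision but not the entries of $W$, RGS-SCD satisfies $\|I_m-Q^TQ\|\le22\bar u$ with probability $1-\delta$. Its columnwise residual bound is also independent of $n$ and $m$. We know of no earlier QR algorithm with such bounds at a comparable operation count. Extra precision alone does not give them, since rounding the exact $Q$ factor to nearest can lose $\sqrt m\,\bar u/4$ of orthogonality (Proposition 2). Table 1 summarizes the comparison.

| Type | Condition | Loss of orthogonality | Leading flops | References |
|---|---|---|---|---|
| CGS2 | $O(n^2m^3)\kappa(W)\bar u<1$ | $O(nm^{3/2})\bar u$ | $4nm^2$ | [3] |
| Householder | $O(nm)\bar u<1$ | $O(nm^{3/2})\bar u$ | $4nm^2$ | [4] |
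| RGS-L2 | $O(n^2m^3)\kappa(W)\bar u<1$ | $O(nm^{3/2})\bar u$ | $3nm^2$ | [1] |
| RGS-SCI | $\tilde O(m^{3/2})\bar u<1$ | $5\sqrt{\ln(20m/\delta)}\,\bar u$ | $(3+O(p))nm^2$ | Theorem 4 |
| RGS-SCD | $\tilde O(m^{3/2})\bar u<1$ | $22\bar u$ | $(3+O(p))nm^2$ | Theorem 3 |

Table 1: Algorithms with an explicit $l_2$ orthonormal factor. In the last two rows, the bounds hold with probability $1-\delta$, the costs are expectations, and $\tilde O$ hides logarithms and the dependence on $p$.

The table omits additive costs that do not depend on $n$. For fixed $p$, this cost is $m^3$ times logarithmic factors for RGS-SCI and a polynomial of high degree for RGS-SCD. The constants are large, so our result is one of asymptotic complexity, and we claim no practical speedup.

Section 2 fixes the arithmetic and the probabilistic tools. Section 3 presents the algorithms and their cost. Section 4 contains the error analysis and two examples. Section 5 treats GMRES, and Section 6 concludes.

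## 2 Preliminary

We write $\|\cdot\|$ for the $l_2$ norm and the spectral norm, $|X|$ for the entrywise absolute value, and $e_i$ for the canonical basis vectors. Submatrices are written in MATLAB notation. Constants in $O(\cdot)$ are absolute, and $2\le m\le n$.

Let $\mathbb F$ be the set of binary floating-point numbers with unit round-off $\bar u$ and unbounded exponent range. A *flop* is one of $+,-,\times,/,\sqrt{\ }$ on $\mathbb F$, rounded to nearest by $fl$. Drawing a Bernoulli or geometric random variable counts as one operation. Each draw uses fresh randomness.

**Definition 1** (Double-word number). *A double-word number is an unevaluated sum $x=x'+x''$ with $x',x''\in\mathbb F$ and $x'=fl(x)$.*

Each of the five operations can be performed on double-word numbers with $O(1)$ flops and relative error $O(\bar u^2)$ [8, 9]. These flops are included in all our counts. Double-word sums are evaluated pairwise, so an inner product $a^Tx$ of length $O(n)$ has error $O(\bar u^2\log n)|a|^T|x|$.

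**Definition 2** (Stochastic rounding [10]). *A double-word number $x\notin\mathbb F$ is replaced by one of its two neighbors in $\mathbb F$, with the probabilities that give mean $x$. Elements of $\mathbb F$ are left unchanged.*

This takes $O(1)$ operations. The two neighbors are at most $2\bar u|x|$ apart. Hence the error is $\bar u|x|\xi$, where $\xi$ has mean zero and takes values in an interval of length 2.

**Proposition 1** (Concentration inequalities).

- *[11, Theorem 1.4] If $X_i$ are independent symmetric $k\times k$ matrices with mean zero and $\|X_i\|\le b$, and $\|\sum\mathbb EX_i^2\|\le\sigma^2$, then*
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$
- *[12, Theorem 6.10] If $\chi$ has independent entries in $[0,1]$ and $\psi$ is convex and $L$-Lipschitz, then $\mathbb P\big(\psi(\chi)>\mathbb E\psi(\chi)+L\sqrt{2\lambda}\big)\le e^{-\lambda}$.*

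We also need a martingale bound that does not depend on the number of rows. The argument is that of Hsu, Kakade and Zhang [13].

**Lemma 1.** *Let $A_s$ be a finite sequence of random matrices of one size, with $k$ columns, and let $\xi_s$ be random scalars. Suppose that $A_s$ is determined before $\xi_s$ is drawn. Suppose also that, given the past, $\xi_s$ has mean zero and takes values in an interval of length 2. If $\|\sum A_sA_s^T\|\le\sigma^2$ and $\|\sum A_s^TA_s\|\le\sigma^2$ almost surely, then for $\lambda\ge2$,*

$$\mathbb P\Big(\Big\|\sum\xi_sA_s\Big\|>2\sigma\sqrt\lambda\Big)\le2ke^{-\lambda}.$$

*Proof.* We may assume $\sigma>0$. Put

$$M_s=\begin{bmatrix}0&A_s\\A_s^T&0\end{bmatrix},\qquad t=\frac{2\sqrt\lambda}{\sigma},\qquad X=t\sum\xi_sM_s-\frac{t^2}2\sum M_s^2 .$$

Hoeffding's lemma gives $\log\mathbb E\,e^{t\xi_sM_s}\preceq t^2M_s^2/2$, conditionally on the past. For fixed symmetric $Y$ and random symmetric $Y'$ we have $\mathbb E\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}\exp(Y+\log\mathbb Ee^{Y'})$ [11, Corollary 3.3]. Applying this to one term at a time yields $\mathbb E\operatorname{tr}e^X\le\operatorname{tr}I$. Since $\operatorname{tr}M_s=0$ and $\operatorname{tr}\sum M_s^2\le2k\sigma^2$,

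$$\mathbb E\operatorname{tr}(e^X-I-X)\le t^2k\sigma^2=4k\lambda .$$

The matrix $e^X-I-X$ is positive semidefinite. On the event in the lemma, $X$ has an eigenvalue of at least $4\lambda-2\lambda=2\lambda$. The trace is then at least $e^{2\lambda}-1-2\lambda\ge2\lambda e^\lambda$. Markov's inequality ends the proof. □

For $k=1$, the two norm conditions reduce to $\sum\|A_s\|^2\le\sigma^2$.

**Definition 3** (Local errors). *Let $a\in\mathbb F^k$ and let $x$ be a double-word vector. Evaluate $a^Tx$ in working precision by pairwise summation over dyadic intervals.*

- *Leaf $l$ has height $0$, value $y_s=fl(a_l\,fl(x_l))$ and local error $\varepsilon_s=y_s-a_lx_l$.*
- *A node of height $h\ge1$ corresponds to a dyadic interval of length $2^h$ whose two halves both meet $\{1,\dots,k\}$. If the halves have values $y'$ and $y''$, the node has value $y_s=fl(y'+y'')$ and local error $\varepsilon_s=y_s-y'-y''$.*

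*An interval whose right half is empty inherits the value of its left half. The index set of node $s$ is denoted by $B_s$.*

The value at the root is exactly $a^Tx+\sum_s\varepsilon_s$. Fix a rate $p\in\{1/2,1/4,\dots\}$ and put $p_h=\min\{1,2^{\lfloor h/2\rfloor}p\}$. For a node $s$ of height $h$, we write $p_s=p_h$.

**Algorithm 1** Inner product with sampled compensation

**Input:** $a\in\mathbb F^k$, double-word vector $x$, rate $p$

1. Evaluate the tree of Definition 3, and let $y$ be the value at the root.
2. Draw independent $\chi_s\in\{0,1\}$ with $\mathbb P(\chi_s=1)=p_s$.
3. **return** $y-\sum_{s:\chi_s=1}\varepsilon_s/p_s$, where these $\varepsilon_s$ and the sum are evaluated in double-word arithmetic.

Apart from double-word errors, the error of Algorithm 1 is

$$\sum_s\xi_s\alpha_s,\qquad \xi_s=2(p_s-\chi_s),\qquad\alpha_s=\frac{\varepsilon_s}{2p_s}.\tag{2.1}$$

The $\alpha_s$ do not depend on the $\chi_s$, so (2.1) has mean zero whatever the rounding errors are. Only the heights with $p_h<1$, namely $h<2\log_2(1/p)$, contribute. Sums over $s$ and $h$ below are restricted to these heights unless stated otherwise. For them,

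$$h+1\le\frac1p,\qquad2^{h/2}\le\frac1p,\qquad\sum_h\frac1{p_h}\le\frac4p,\qquad\sum_h\frac{2^h}{p_h^2}=\frac{3\log_2(1/p)}{p^2}\le\frac3{2p^3}.\tag{2.2}$$

## 3 Random sampling in Gram-Schmidt process

Let $V$ be the current basis, let $\Theta$ be a sketching matrix and put $\Omega=\Theta^T\Theta$. RGS-L2C [1] applies a sketched projector followed by an $l_2$ projector. We use the transpose of that product:

$$\text{RGS-SC}:\qquad\big(I_n-\Omega V(V^T\Omega V)^{-1}V^T\big)(I_n-VV^T).\tag{3.1}$$

The left factor maps into the null space of $V^T$ even when $V$ is not exactly orthonormal. If $\Theta$ samples rows, it changes only the sampled entries. Thus (3.1) needs three full products with $V$ or $V^T$.

### 3.1 RGS-SC algorithms

Let $0<\delta<1$, and let $T$ be the least power of two with $T\ge2\log_2(1/\bar u)$. We set

$$\lambda=\ln\frac{20m}\delta,\qquad\varphi=\frac pT,\qquad0<\beta\le\frac{\sqrt\varphi}{100},\qquad\frac{\beta^2p^3}{32\lambda^3}<\tau\le\frac{\beta^2p^3}{16\lambda^3},\tag{3.2}$$

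where $\tau$ is a power of two. The *default* choice is $\beta=\sqrt\varphi/100$.

The algorithm maintains counters $\ell_1,\dots,\ell_n$ and a growing set $\mathcal I$ of *heavy* rows. The other rows are *light*. The operation $\mathrm{Mark}(x)$ adds $x(i)^2$ to every $\ell_i$ and puts into $\mathcal I$ each $i$ with $\ell_i>\tau/2$.

The products $\mathrm{SC}(V,c)\approx Vc$ and $\mathrm{SC}(V^T,x)\approx V^Tx$ are computed in two parts. Algorithm 1 is applied to each inner product, with the heavy rows of $V$ replaced by zeros. The contribution of the heavy rows is then added in double-word arithmetic. All other arithmetic in Algorithm 2 is double-word.

**Algorithm 2** RGS algorithm with sampled compensation

**Input:** $w_1,\dots,w_m\in\mathbb F^n$, one at a time  
**Output:** $V_m=[v_1,\dots,v_m]$ and upper triangular $R\in\mathbb F^{m\times m}$

Set $\mathcal I=\emptyset$ and $\ell=0$. For $j=1:m$, with $V=V_{j-1}$, do the following.

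1. $c=\mathrm{SC}(V^T,w_j)$.
2. $t=w_j-\mathrm{SC}(V,c)$; $\nu_j=\|t\|$.
3. If $\nu_j>\bar u\|w_j\|$, set $x_j=t/\nu_j$. Otherwise *restart*: set $\nu_j=0$ and $x_j=e_i$ for a light row $i$. If no row is light, take a row $i$ of $V$ of least norm and let $x_j$ be the normalization of $e_i-VV^Te_i$.
4. $\mathrm{Mark}(x_j)$; $g=\mathrm{SC}(V^T,x_j)$.
5. Draw a diagonal matrix $\Omega$. For $i\in\mathcal I$, $\Omega_{ii}=1$. For $i\notin\mathcal I$, independently, $\Omega_{ii}=1/\varphi$ with probability $\varphi$ and $\Omega_{ii}=0$ otherwise.
6. Starting from $y=0$, repeat $y\leftarrow y+g-V^T(\Omega Vy)$ $T$ times, using only the rows with $\Omega_{ii}\ne0$. Set $z_j=\Omega Vy$.
7. $\mu_j=\|x_j-z_j\|$; $\tilde v_j=(x_j-z_j)/\mu_j$; $\mathrm{Mark}(\tilde v_j)$.
8. Obtain $v_j$ from $\tilde v_j$ by stochastic rounding of the light entries.
9. $R(1:j,j)=r_j=fl([c;\nu_j\mu_j])$.

The algorithm stops if it meets a division by zero. We allow $w_j$ to depend arbitrarily on everything computed or drawn before step $j$.

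The counters have relative error $O(m\bar u^2)$, which is negligible under condition (4.1) below. Every marked vector is normalized. Hence, whenever row $i$ is light, its entries in $V$ belong to $\mathbb F$, and the sums over the vectors marked or stored so far satisfy

$$\sum_kx_k(i)^2\le\tau,\qquad\sum_k\tilde v_k(i)^2\le\tau,\qquad\sum_kv_k(i)^2\le\tau.\tag{3.3}$$

The counters add up to at most $2.1m$, so $|\mathcal I|\le5m/\tau$. Only the heavy rows of $V_m$ remain to be rounded, and we do this in one of two ways.

- **RGS-SCI:** $q_j$ is obtained at step $j$ by stochastic rounding of the heavy entries of $v_j$. Later steps continue to use $v_j$.
- **RGS-SCD:** $Q$ is obtained after step $m$ by applying Lemma 2 to $V_m(\mathcal I,:)$. The procedure is abandoned if it exceeds its operation bound.

### 3.2 Deferred rounding

The existence of a rounding as in the next lemma follows from the theorem of Kyng, Luh and Song [15], which builds on [14]. We need an algorithm and give a direct proof. It combines the counting argument of Beck and Fiala [16], a matrix barrier as in [17], and a deterministic walk in the spirit of [18].

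**Lemma 2.** *Let $Y$ be a $k\times m$ double-word matrix whose rows and columns have norm at most $1.001$. There is a deterministic algorithm, of cost polynomial in $N=k+m$, that replaces each entry outside $\mathbb F$ by one of its two neighbors so that the result $\tilde Y$ satisfies $\|\tilde Y-Y\|\le10.5\bar u$.*

*Proof.* View the entries outside $\mathbb F$ as the edges of a bipartite graph on $N$ vertices. For an edge $e$ with neighbors $y_-<y_+$, define $a_e$ and $x^0_e\in[-1,1]$ by

$$a_e=\frac{y_+-y_-}{2.002\,\bar u},\qquad Y_e=\frac{y_++y_-}2+x_e^0\,\frac{y_+-y_-}2 .$$

Then $\sum_{e\ni i}a_e^2\le1$ at each vertex $i$. Let $A(y)$ be the symmetric $N\times N$ matrix with $a_ey_e$ in the two positions of edge $e$. It suffices to find signs $x_e$ with $\|A(x-x^0)\|\le10.4$.

Let $\epsilon=c_0N^{-9}$, where $c_0>0$ is a small rational constant. Truncate $a$ and $x^0$ toward zero to multiples of $\epsilon^3/N$. This changes the norm in question by $O(\epsilon^3)$. Edges whose weight becomes zero receive arbitrary signs and are removed.

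*The walk.* Start at $x=x^0$ with all edges active. Before each move, retire every edge with $|x_e|\ge1-2\epsilon$. Then, while some vertex has between one and seven active edges, retire them and *charge* them to that vertex. Each vertex is charged at most once.

Let $\mathcal E$ be the set of active edges and $S$ the set of their endpoints. The set $S$ only shrinks. Every vertex of $S$ has at least eight active edges, so $|\mathcal E|\ge4|S|$. The walk ends when $\mathcal E$ is empty. With $\theta=2\lceil\log_2N\rceil+2$, define

$$B(x)=5I-2\operatorname{diag}\Big(\sum_{e\ni i}a_e^2(1-x_e^2)\Big)-A(x-x^0),\qquad G=B^{-1}(S,S),\qquad\Phi=\sum_{i\in S}G_{ii}^\theta .$$

We maintain $|x_e|\le1$, $B\succ0$ and $\Phi\le2^{-\theta}$. These imply $G_{ii}\le1/2$ and $\|G\|\le N/2$. Initially $B\succeq3I$, so $\Phi\le N3^{-\theta}\le2^{-\theta-1}$.

*Choice of direction.* For $y\in\mathbb R^{\mathcal E}$, regard $A(y)$ and $\Lambda(y)=\operatorname{diag}(\sum_{e\ni i}a_e^2y_e^2)$ as matrices on $S$. The $2|S|$ linear conditions

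$$\sum_{e\ni i}a_e^2x_ey_e=0,\qquad(GA(y)G)_{ii}=0\qquad(i\in S)\tag{3.4}$$

define a subspace of dimension at least $|\mathcal E|/2$. Put $P=G\operatorname{diag}(G_{ii}^{\theta-1})G\succ0$ and consider the quadratic forms

$$\Xi_1(y)=\operatorname{tr}\big(PA(y)GA(y)\big),\qquad\Xi_2(y)=\operatorname{tr}\big(P\Lambda(y)\big)=\sum_{e=\{i,l\}}a_e^2(P_{ii}+P_{ll})y_e^2 .$$

The form $\Xi_1$ is positive semidefinite. Its diagonal coefficient at $e=\{i,l\}$ is

$$a_e^2(P_{ii}G_{ll}+P_{ll}G_{ii}+2P_{il}G_{il})\le a_e^2(P_{ii}+P_{ll}).$$

Thus the trace of $\Xi_1$ with respect to the inner product $\Xi_2$ is at most $|\mathcal E|$. The subspace (3.4) therefore contains some $y\ne0$ with $\Xi_1(y)\le2\Xi_2(y)$. Symmetric Gaussian elimination on the restriction of $\Xi_1-2\Xi_2$ finds such a rational vector at its first nonpositive pivot.

Scale $y$ so that $1/2\le\|y\|\le1$ and $x^Ty\ge0$. Replace $x$ by $x+\epsilon y$, rounded to multiples of $\epsilon^3/N$. All coordinates stay in $[-1,1]$, and $\|x\|^2$ grows by at least $\epsilon^2/4-O(N\epsilon^3)\ge\epsilon^2/8$. Hence there are at most $8N^2/\epsilon^2$ moves.

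*The invariant.* By the first condition in (3.4), a move changes $B$ only on $S\times S$, by $-\epsilon A+2\epsilon^2\Lambda+O(\epsilon^3)$. Here $A=A(y)$ and $\Lambda=\Lambda(y)$ have norm $O(1)$. The Schur complement $G^{-1}$ changes by the same matrix, so $B$ remains positive definite. By the Neumann series and the second condition in (3.4), $G_{ii}$ changes by

$$\epsilon^2(GAGAG-2G\Lambda G)_{ii}+O(\epsilon^3N^4),$$

which is $O(\epsilon^2N^3)$. The first two derivatives of $t\mapsto t^\theta$ are bounded on $[0,3/4]$ by absolute constants. Therefore $\Phi$ increases by at most

$$\theta\epsilon^2\big(\Xi_1(y)-2\Xi_2(y)\big)+O(\epsilon^3N^5+\epsilon^4N^7)\le O(\epsilon^3N^5).$$

Retiring edges does not increase $\Phi$. The total increase is thus $O(\epsilon N^7)$. For small $c_0$, this is at most $1/(32N^2)\le2^{-\theta-1}$, which proves the invariant.

*The final signs.* At the end, $B\succ0$ gives $A(x-x^0)\prec5I$. The graph is bipartite, so the spectrum is symmetric and $\|A(x-x^0)\|\le5$. Now move each $x_e$ to a nearest sign.

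The uncharged edges contribute $O(\epsilon N)$ to the norm. The edges charged to rows contribute a $k\times m$ matrix $Z$ with $|Z_e|\le a_e$ and at most seven nonzeros per row. For any vector $b$,

$$\|Zb\|^2\le7\sum_{i,l}a_{il}^2b_l^2\le7\|b\|^2 .$$

The transposed argument applies to the edges charged to columns. The total is $5+2\sqrt7+O(\epsilon N)<10.4$. Each move uses exact linear algebra on rational numbers of polynomial length, so the cost is polynomial in $N$. □

### 3.3 Cost analysis

**Theorem 1.** *Assume (3.2) and (4.1). The expected number of operations of Algorithm 2, and of RGS-SCI, is at most*

$$3nm^2+O\big(pnm^2+nm+Tm^2(1+\mathbb E|\mathcal I|)\big).$$

*For the default $\beta$, the last term is $O(m^3p^{-4}\lambda^3\log^2(1/\bar u))$. RGS-SCD takes an additional number of operations that is polynomial in $m/\tau$ and independent of $n$.*

*Proof.* We count the operations of step $j$.

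- *Summation trees: Lines 1, 2 and 4.* Each product takes at most $2n(j-1)$ flops.
- *Compensation.* A tree with $k$ leaves has at most $2^{1-h}k$ nodes of height $h\ge1$. The expected number of selected nodes, over all heights, is at most $pk(1+\sum_{h\ge1}2^{1-h+\lfloor h/2\rfloor})=5pk$. We locate them by drawing geometric gaps, and each costs $O(1)$. The total is $O(pnj+n)$.
- *Heavy rows.* They cost $O(|\mathcal I|j)$. This also covers a restart when no row is light.
- *Sparse correction: Lines 5 and 6.* The expected cost is $O(n+T(\varphi n+|\mathcal I|+1)j)$, and $T\varphi=p$.
- *Other vector operations.* They cost $O(n)$.

We sum over $j$ and use $|\mathcal I|\le5m/\tau$. For the default $\beta$, we have $1/\tau=O(T\lambda^3p^{-4})$. Lemma 2 gives the last claim. □

**Remark** (Origin of the ingredients). Compensated inner products that recover every local error are described in [19]. The weights $1/p_s$ are those of Horvitz and Thompson [20]. Correcting a cheap computation by a few accurate samples is the principle of multilevel Monte Carlo [21]. Keeping the heavy rows is a form of leverage score sampling [22]. Higher precision for nondominant work and Richardson iteration on sketched normal equations both appear in [2]. Restarting from a coordinate vector goes back to [23].

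## 4 Loss of orthogonality

Put $\zeta=C_0m(p^{-2}+\log_2n)\bar u^2$, where $C_0\ge1$ is a sufficiently large absolute constant. Our only condition on the problem is

$$20C_0\,m^{3/2}(p^{-2}+\log_2n)\,\bar u\le\beta.\tag{4.1}$$

For fixed $p$, the default $\beta$ and small $\bar u$, it is implied by $n^2m^3\bar u\le1$. We use it in the forms

$$\sqrt m\,\zeta\le\beta\bar u/20,\qquad m^{3/2}(p^{-2}+\log_2n)\bar u\le1/2000 .$$

The quantity $\zeta$ absorbs the double-word errors. In particular, computed norms and vector differences have relative error at most $\zeta$. Each computed normalization differs by at most $\zeta$ from the quotient it represents, and its norm differs from $1$ by at most $\zeta$. No estimate from [1] is used.

**Lemma 3.** *Suppose $\|V\|\le1.001$ and that (3.3) and (4.1) hold. Let $f$ be the vector of the errors (2.1) in a product. The following statements hold conditionally on everything computed before that product.*

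*(a) $\mathrm{SC}(V^T,x)=V^Tx+f+\Delta$ with $\|\Delta\|\le\zeta\|x\|$. Except with probability $2e^{-\lambda}$, we have $\|f\|\le\beta\bar u\|x\|$.*

*(b) $\mathrm{SC}(V,c)=Vc+f+\Delta$ with $\|\Delta\|\le\zeta\|c\|$. Except with probability $3e^{-\lambda}$,*

$$\|f\|\le4.5p^{-1/2}\bar u\|c\|\qquad\text{and}\qquad\|V^Tf\|\le\beta\bar u\|c\|.$$

*Proof.* Consider an inner product $a^Tx$ and a node $s$ of any height $h$. Put $b_s=|a(B_s)|^T|x(B_s)|$. Before the last rounding at this node, each term has been rounded at most $h+1$ times. Treating leaves and additions together, we get

$$|\varepsilon_s|\le2\bar u\,|a(B_s)^Tx(B_s)|+2(h+1)\bar u^2b_s\le3\bar u\,\|a(B_s)\|\,\|x(B_s)\|.\tag{4.2}$$

Each selected $\varepsilon_s$ is evaluated with error $O(\bar u^2)b_s$, and nodes of equal height have disjoint index sets. By (2.2), all double-word errors in the inner product therefore total $O(\bar u^2(p^{-1}+\log n))|a|^T|x|$. The heavy rows obey the same bound. Since $\|\,|V|\,\|\le1.001\sqrt m$, the bounds on $\Delta$ follow.

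(a) The light rows in a dyadic interval of length $2^h$ have squared Frobenius norm at most $2^h\tau$. Summing over the trees of all columns of $V$, we obtain from (4.2) and (2.2)

$$\sum_s\alpha_s^2\le\sum_h\frac{9\bar u^2}{4p_h^2}\,2^h\tau\|x\|^2\le3.4\,\bar u^2\tau p^{-3}\|x\|^2.\tag{4.3}$$

Apply Lemma 1 with $k=1$, and note that $4\sqrt{\tau\lambda/p^3}\le\beta$.

(b) Fix a height $h$ with $p_h<1$. For each column interval $B$ of that height,

$$\|V(:,B)c(B)\|\le\|V\|\|c(B)\|,\qquad\|\,|V(:,B)|\,|c(B)|\,\|\le2^{h/2}\|V\|\|c(B)\|.$$

The first inequality of (4.2) and the triangle inequality give

$$\Big(\sum_{s\text{ of height }h}\varepsilon_s^2\Big)^{1/2}\le(2\bar u+2\bar u^2p^{-2})\|V\|\|c\|\le2.01\bar u\|c\|.\tag{4.4}$$

Hence $\mathbb E\|f\|^2\le\sum_s\varepsilon_s^2/p_s\le(4.02\bar u\|c\|)^2/p$.

The map $\chi\mapsto\|f\|$ is convex, and different entries of $f$ involve disjoint sets of variables. By (4.2) and (3.3), its Lipschitz constant $L$ satisfies

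$$L^2\le\max_i\sum_{s\text{ in row }i}\frac{\varepsilon_s^2}{p_s^2}\le9\bar u^2\tau\|c\|^2\sum_hp_h^{-2}\le14\bar u^2\tau p^{-3}\|c\|^2 .$$

Thus $L\sqrt{2\lambda}\le2\beta\bar u\|c\|$. Proposition 1 gives the bound on $\|f\|$, except with probability $e^{-\lambda}$.

Finally, $V^Tf=\sum_s\xi_s\alpha_sV^Te_{i(s)}$, where $i(s)$ is the light row of node $s$. By (4.4),

$$\sum_s\alpha_s^2\|V^Te_{i(s)}\|^2\le2\bar u^2\tau p^{-3}\|c\|^2 .$$

Lemma 1 completes the proof. □

**Lemma 4.** *Suppose $\|V^TV-I\|\le10\beta\bar u$ and that (3.3) and (4.1) hold. Put $G=V^T\Omega V$. Except with conditional probability $e^{-\lambda}$, we have $\|G-I\|\le1/2$. In that case, Line 6 returns $z$ with*

$$\|V^Tz-g\|\le\zeta\|g\|,\qquad\|z\|\le2\varphi^{-1/2}\|g\|.$$

*Proof.* The matrix $G-V^TV$ is the sum, over the light rows, of the independent centered matrices $(\Omega_{ii}-1)V(i,:)^TV(i,:)$. We apply Proposition 1 with $b=\tau/\varphi$, $\sigma^2=1.01\tau/\varphi$ and $t=1/4$. The failure probability is at most $2me^{-\varphi/(36\tau)}\le2me^{-2\lambda}\le e^{-\lambda}$.

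Assume $\|G-I\|\le1/2$ and put $y_*=G^{-1}g$. The matrix $|V|^T\Omega|V|$ is positive semidefinite with trace $\operatorname{tr}G\le1.5m$. The computed iterates therefore satisfy

$$\|y_{k+1}-y_*\|\le\tfrac12\|y_k-y_*\|+\zeta_0(\|g\|+\|y_k\|),\qquad\zeta_0=O(m\bar u^2\log n).$$

Since $2^{-T}\le\bar u^2$, we obtain $\|y_T-y_*\|=O(\zeta_0)\|g\|$. Also $z=\Omega Vy_T+\Delta$ with $|\Delta|\le O(\bar u^2\log n)\Omega|V||y_T|$. These two estimates give the first bound when $C_0$ is large. For the second, use

$$\|\Omega^{1/2}\|\le\varphi^{-1/2},\qquad\|\Omega^{1/2}Vy_*\|^2=g^TG^{-1}g\le2\|g\|^2 .$$

They yield $\|z\|\le\varphi^{-1/2}(\sqrt2+O(\zeta_0))\|g\|$. □

### 4.1 Analysis of the intermediate basis

**Theorem 2.** *Assume (3.2) and (4.1), and let $w_1,\dots,w_m\in\mathbb F^n$ be arbitrary, possibly adaptive. With probability at least $1-3\delta/5$, Algorithm 2 runs to completion and*

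$$\|I_m-V_m^TV_m\|\le10\beta\bar u,\tag{4.5}$$

$$\|w_j-V_jr_j\|\le(4.6p^{-1/2}+3.5)\bar u\|w_j\|,\qquad\|r_j\|\le1.02\|w_j\|\qquad(1\le j\le m).\tag{4.6}$$

*Proof.* Let $f_j^{(1)},f_j^{(2)},f_j^{(3)}$ be the vectors $f$ of Lemma 3 in Lines 1, 2 and 4. Put $d_j=v_j-\tilde v_j$ and $E_j=V_j^TV_j-I_j$. Let $F_j$ and $Z_j$ be the strictly upper triangular $m\times m$ matrices whose $k$-th columns, for $k\le j$, contain $f_k^{(3)}$ and $V_{k-1}^Td_k$, respectively. All their other entries are zero.

For the analysis only, we perform the following tests in step $j$ and stop the run at the first failure.

- (T1) After Line 1: $\|f_j^{(1)}\|\le\beta\bar u\|w_j\|$.
- (T2) After Line 2: the two bounds of Lemma 3(b) hold for $f_j^{(2)}$.
- (T3) After Line 4: $\|F_j\|\le\beta\bar u$.
- (T4) After Line 5: $\|V^T\Omega V-I\|\le1/2$.
- (T5) After Line 8: $|\tilde v_j^Td_j|\le\beta\bar u$ and $\|Z_j\|\le\beta\bar u$.

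We show by induction that, while the tests are passed, the algorithm is well defined and $\|E_j\|\le10\beta\bar u$. We then bound the probability that a test fails. Assume the claim for $j-1$, so that $\|V\|\le1.001$, and write $w=w_j$.

*Size of the correction.* By Lemma 3, (T1) and (T2),

$$c=V^Tw+f_j^{(1)}+\Delta_1,\qquad t=w-Vc-f_j^{(2)}+\Delta_2,\tag{4.7}$$

with $\|\Delta_1\|\le\zeta\|w\|$ and $\|\Delta_2\|\le3\zeta\|w\|$. Since $\|I-VV^T\|\le1$, both $\|c\|$ and $\nu_j$ are at most $1.01\|w\|$. Moreover,

$$V^Tt=-f_j^{(1)}-\Delta_1-E_{j-1}c-V^Tf_j^{(2)}+V^T\Delta_2,\qquad\text{so}\qquad\|V^Tt\|\le13\beta\bar u\|w\|.$$

In Line 4 we have $g=V^Tx_j+f_j^{(3)}+\Delta_3$ with $\|\Delta_3\|\le1.01\zeta$. Test (T3) gives $\|f_j^{(3)}\|\le\beta\bar u$.

Suppose there is no restart. Then $\nu_j\|g\|\le15\beta\bar u\|w\|$ and $\nu_j\ge0.99\bar u\|w\|$, so $\|g\|\le16\beta$. Lemma 4 and (3.2) give

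$$\nu_j\|z_j\|\le0.3\bar u\|w\|.\tag{4.8}$$

In a restart at a light row, $\|V^Tx_j\|\le\sqrt\tau\le\beta/2$. In a restart without light rows, the chosen row $a=V^Te_i$ satisfies

$$\|a\|^2\le(1+5\zeta)\|V\|_F^2/n\le1-1/m+\bar u .$$

Hence $\|e_i-Va\|\ge1-\|a\|^2\ge0.9/m$, while $\|V^T(e_i-Va)\|=\|E_{j-1}a\|\le10\beta\bar u$. So $x_j$ is well defined and $\|V^Tx_j\|\le14m\beta\bar u\le\beta/2$.

In every case $\|g\|\le16\beta$. Lemma 4 then gives $\|z_j\|\le0.32$, and therefore $1/2\le\mu_j\le2$.

*Orthogonality.* We have $V^T(x_j-z_j)=-f_j^{(3)}-\Delta_3+(g-V^Tz_j)$. By Lemma 4,

$$V_{j-1}^Tv_j=-f_j^{(3)}/\mu_j+V_{j-1}^Td_j+\Delta_4,\qquad\|\Delta_4\|\le4\zeta.\tag{4.9}$$

The earlier error $E_{j-1}$ does not appear in (4.9). Collecting this identity over the first $j$ columns, the strictly upper triangular part of $E_j$ has norm at most

$$2\|F_j\|+\|Z_j\|+4\sqrt m\,\zeta\le3.2\beta\bar u .$$

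Each diagonal entry equals $\|\tilde v_k\|^2-1+2\tilde v_k^Td_k+\|d_k\|^2$ and has modulus at most $2.2\beta\bar u$. Thus $\|E_j\|\le8.6\beta\bar u$, which closes the induction.

*Residual.* Put $\hat r_j=[c;\nu_j\mu_j]$. Without a restart, (4.7) and Lines 3, 7 and 8 give

$$w-V_j\hat r_j=f_j^{(2)}+\nu_jz_j-\nu_j\mu_jd_j+\Delta_5,\qquad\|\Delta_5\|\le7\zeta\|w\|.$$

Here $\nu_j\mu_j\le1.02\|w\|$ by (4.8), and $\|d_j\|\le2\bar u\|\tilde v_j\|$. With a restart, $w-V_j\hat r_j=t+f_j^{(2)}-\Delta_2$ and $\|t\|\le1.01\bar u\|w\|$. In both cases,

$$\|w-V_j\hat r_j\|\le(4.6p^{-1/2}+2.4)\bar u\|w\|.\tag{4.10}$$

With the bound on $E_j$, this implies $\|\hat r_j\|\le1.01\|w\|$. Since $\|r_j-\hat r_j\|\le1.01\bar u\|\hat r_j\|$, we obtain (4.6).

*Probability of the tests on a single step.* By Lemmas 3 and 4, tests (T1), (T2) and (T4) fail with total conditional probability at most $6e^{-\lambda}$. Next,

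$$\tilde v_j^Td_j=\sum_{i\text{ light}}\xi_{ij}\,\bar u\,\tilde v_j(i)|\tilde v_j(i)| .$$

By (3.3), the squared coefficients sum to at most $1.01\bar u^2\tau$. By Lemma 1, the first part of (T5) fails with probability at most $2e^{-\lambda}$. Over all steps, these events contribute at most $8me^{-\lambda}$.

*Probability of the test on $F_j$.* Let $F$ be the value of $F_j$ when the run ends or is stopped. It has the form required by Lemma 1, with $A_s=\alpha_se_ke_j^T$ for a node in the tree of $v_k^Tx_j$. We set $A_s=0$ for nodes that are never reached.

Both $\sum A_s^TA_s$ and $\sum A_sA_s^T$ are diagonal. By (4.3), the entries of the first are at most $4\bar u^2\tau p^{-3}$. For the second, let $x_j^L$ be $x_j$ with zeros in the rows that are heavy during the product in Line 4. The dyadic row intervals $B$ are the same at every step, and (3.3) gives $\sum_j\|x_j^L(B)\|^2\le|B|\tau$. By (4.2), the $k$-th diagonal entry is at most

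$$\sum_h\frac{9\bar u^2}{4p_h^2}\sum_{B\text{ of height }h}\|v_k(B)\|^2\sum_j\|x_j^L(B)\|^2\le4\bar u^2\tau p^{-3}.$$

A stop at (T3) implies $\|F\|>\beta\bar u$. By Lemma 1, this has probability at most $2me^{-\lambda}$.

*Probability of the test on $Z_j$.* Let $J$ be the last step that reaches Line 8. Then $Z_J=\sum\xi_{ij}A_{ij}$, summed over the entries rounded in that line, where

$$A_{ij}=\bar u|\tilde v_j(i)|\,a_{ij}e_j^T$$

and $a_{ij}$ is $V_{j-1}^Te_i$ padded with zeros. By (3.3), $\|\sum A_{ij}^TA_{ij}\|\le1.01\bar u^2\tau$. For a unit vector $y$, (3.3) also gives

$$y^T\Big(\sum A_{ij}A_{ij}^T\Big)y\le\bar u^2\tau\sum_i\max_{j\le J}(a_{ij}^Ty)^2 .$$

We bound the last sum by the Rademacher-Menshov argument. Let $K=\lceil\log_2m\rceil\le1.5\lambda$. Each set $\{1,\dots,j-1\}$ is a disjoint union of at most $K$ dyadic intervals with lengths in $\{1,2,\dots,2^{K-1}\}$. Summing over all such intervals $B\subseteq\{1,\dots,J-1\}$, the Cauchy-Schwarz inequality yields

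$$\sum_i\max_{j\le J}(a_{ij}^Ty)^2\le K\sum_B\|V_{J-1}(:,B)y(B)\|^2\le K^2\|V_{J-1}\|^2 .$$

Lemma 1 thus applies with $\sigma^2=4\bar u^2\tau\lambda^2$, and $2\sigma\sqrt\lambda\le\beta\bar u$. The second part of (T5) stops the run with probability at most $2me^{-\lambda}$.

The total failure probability is at most $12me^{-\lambda}=3\delta/5$. □

### 4.2 Analysis of RGS-SCD and RGS-SCI

**Theorem 3.** *Assume the arithmetic of Section 2, (3.2) and (4.1). Let $W=[w_1,\dots,w_m]\in\mathbb F^{n\times m}$ have any rank, with possibly adaptive columns. With probability at least $1-\delta$, RGS-SCD returns $Q\in\mathbb F^{n\times m}$ and upper triangular $R\in\mathbb F^{m\times m}$ such that, for all $j$,*

$$\|I_m-Q^TQ\|\le22\bar u,\qquad\|w_j-QR(:,j)\|\le(5p^{-1/2}+15)\bar u\|w_j\|.$$

*Proof.* Work on the event of Theorem 2 and write $Q=V_m+D$. Since $10\beta\le0.1$, the bounds (4.5) and (4.6) give

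$$\|I_m-Q^TQ\|\le0.1\bar u+2.002\|D\|+\|D\|^2,\tag{4.11}$$

$$\|w_j-QR(:,j)\|\le\big((4.6p^{-1/2}+3.5)\bar u+1.02\|D\|\big)\|w_j\|.\tag{4.12}$$

The rows and columns of $V_m(\mathcal I,:)$ have norm at most $\|V_m\|\le1.001$. Lemma 2 gives $\|D\|\le10.5\bar u$, and both claims follow. □

The residual bound holds with the same constant for $\|W-QR\|_F/\|W\|_F$. In the spectral norm used in [1], it gives $\|W-QR\|\le O(\sqrt{m/p})\bar u\|W\|$, compared with $O(nm^{3/2})\bar u\|W\|$ there.

**Theorem 4.** *Under the assumptions of Theorem 3, with probability at least $1-\delta$, RGS-SCI returns factors with entries in $\mathbb F$ such that, for all $j$,*

$$\|I_m-Q^TQ\|\le5\sqrt\lambda\,\bar u,\qquad\|w_j-QR(:,j)\|\le5(p^{-1/2}+\sqrt\lambda)\bar u\|w_j\|.$$

*Proof.* The matrix $D=Q-V_m$ is the sum of the terms $\xi_{ij}\bar u|v_j(i)|e_ie_j^T$ over the heavy entries. Retain the terms of column $j$ only if $\|V_j\|\le1.001$. This is decided before they are drawn, and on the event of Theorem 2 all terms are retained.

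In each row and each column, the squared coefficients of the retained terms sum to at most $(1.001\bar u)^2$. By Lemma 1, their sum has norm at most $2.01\sqrt\lambda\,\bar u$, except with probability $2me^{-\lambda}=\delta/10$. We also have $\|D\|\le\|D\|_F\le2.01\sqrt m\,\bar u\le0.01$. Insert these bounds in (4.11) and (4.12), and use $\lambda\ge\ln40$. □

Take $p$ of order $1/\lambda$ and the default $\beta$. Then both errors of RGS-SCI are $O(\sqrt\lambda)\bar u$. Its cost is $(3+O(1/\lambda))nm^2+O(nm)$, plus $m^3$ times logarithmic factors.

For incoherent input, the loss of orthogonality falls below the unit round-off.

**Corollary 1.** *Under the assumptions of Theorem 3, let $W$ have full rank. Let $\Pi$ be the orthogonal projector onto its range, and put $\gamma=\max_i\|\Pi e_i\|^2$ and $\epsilon=7\sqrt{m/p}\,\kappa(W)\bar u$. If $\sqrt\gamma+\epsilon\le\sqrt\tau/10$, then on the event of Theorem 2 no row becomes heavy. Both variants then satisfy $\|I_m-Q^TQ\|\le10\beta\bar u$.*

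*Proof.* Let $\hat R$ be the triangular matrix with columns $\hat r_j$. By (4.10), $\|W-V_m\hat R\|\le\epsilon\sigma_{\min}(W)$. Hence $\sigma_{\min}(\hat R)\ge\sigma_{\min}(W)/2$ and $\|(I-\Pi)V_m\|\le2\epsilon$. Every row of $V_m$ therefore has norm at most $1.001\sqrt\gamma+2\epsilon\le0.2\sqrt\tau$. Every row of $[\tilde v_1,\dots,\tilde v_m]$ has norm at most $0.21\sqrt\tau$.

Next, $\nu_j\mu_j\ge\sigma_{\min}(\hat R)>0$, so no restart occurs, and (4.8) gives $\|z_j\|\le1.2\kappa(W)\bar u$. Since $\|x_j-\mu_j\tilde v_j-z_j\|\le2\zeta$, every row of $[x_1,\dots,x_m]$ has norm at most $0.42\sqrt\tau+\epsilon\le0.52\sqrt\tau$. All counters thus stay below $\tau/2$, and $Q=V_m$. □

For instance, suppose $\gamma=O(m/n)$ and $\epsilon\le\sqrt\gamma$. If $\beta=120(\lambda/p)^{3/2}\sqrt\gamma$ satisfies (3.2) and (4.1), the corollary gives a loss of orthogonality of $O((\lambda/p)^{3/2}\sqrt{m/n})\bar u$. In this range, the bound decreases as $n$ grows.

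### 4.3 Examples

The first example shows that the two bounds of Theorem 3 cannot both be improved by more than a constant for fixed $p$. The second shows that the final rounding cannot be left to $fl$.

**Proposition 2.** *Let $m^{3/2}\bar u$ be smaller than a suitable absolute constant.*

*(a) For $n\ge3$, there is $w\in\mathbb F^n$ for which no $q\in\mathbb F^n$ and $r\in\mathbb F$ satisfy both $|1-q^Tq|\le\bar u/2$ and $\|w-qr\|\le\bar u\|w\|/2$.*

*(b) For $m=4^k\ge16$, there is $W\in\mathbb F^{n\times m}$ whose exact orthonormal factor $Q_*$ satisfies $\|I_m-fl(Q_*)^Tfl(Q_*)\|\ge\sqrt m\,\bar u/4$.*

*Proof.* (a) Take $w=(1,a,b,0,\dots,0)^T$, where $a$ and $b$ are zero or powers of two and $a^2+b^2=2\bar u$. Then $\|w\|=\sqrt{1+2\bar u}$ is at distance at least $\bar u-\bar u^2/2$ from $\mathbb F$. The two inequalities would imply $\big||r|-\|w\|\big|\le0.8\bar u$, a contradiction.

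(b) Padding with zero rows reduces the claim to $n=m$. Let $\mathcal H$ be the Sylvester Hadamard matrix, scaled to be orthogonal. Its first row and first column equal $h=2^{-k}(1,\dots,1)^T$. Put $\alpha=\sqrt m\,\bar u/4$ and $W=\mathcal H+\alpha e_1e_1^T\in\mathbb F^{m\times m}$. Then

$$W^TW=I+\alpha(he_1^T+e_1h^T)+\alpha^2e_1e_1^T,\qquad\|(W^TW-I)e_1\|\ge\alpha .$$

The triangular matrix $R_0=I+\alpha e_1h^T$ satisfies $\|W^TW-R_0^TR_0\|_F\le2\alpha^2$. Near the identity, the Cholesky factor is Lipschitz in the Frobenius norm with an absolute constant [4, Chapter 10]. Hence the triangular factor of $W$ is $R_0+O(\alpha^2)$, and

$$Q_*=W-\alpha hh^T+O(\alpha^2).$$

Each entry of $Q_*-W$ has modulus at most $2^{-k}\bar u/4+O(m\bar u^2)<2^{-k}\bar u/2$. Each entry of $W$ is at distance at least $2^{-k}\bar u$ from every other element of $\mathbb F$. Thus $fl(Q_*)=W$. □

## 5 Application to GMRES

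Because adaptive columns are allowed, our results apply to the Arnoldi process. Let $b_0\in\mathbb F^n$ be the initial residual of a linear system with matrix $A\in\mathbb R^{n\times n}$, and let $m=k+1$. We take $w_1=b_0$ and let $w_{j+1}$ be the computed product of $A$ and $fl(v_j)$. We assume that

$$\|w_{j+1}-A\,fl(v_j)\|\le\epsilon_A\|A\|,\qquad\epsilon_A\le1/2.\tag{5.1}$$

Put $H_k=R(:,2:k+1)$ and $\rho(y)=\|R(1,1)e_1-H_ky\|$. GMRES minimizes $\rho$ in place of the true residual norm.

**Corollary 2.** *Assume (3.2), (4.1) and (5.1). Let $\omega$ and $\eta$ be the bounds on the loss of orthogonality and the relative column residual in Theorem 3 or 4, according to the variant used. With probability at least $1-\delta$,*

$$AQ_k=Q_{k+1}H_k+\Delta,\qquad\|\Delta e_j\|\le(\epsilon_A+2\eta)\|A\|\quad(1\le j\le k),$$

*and for every $y\in\mathbb R^k$,*

$$\big|\,\|b_0-AQ_ky\|-\rho(y)\,\big|\le\omega\rho(y)+\eta\|b_0\|+(\epsilon_A+2\eta)\|A\|\,\|y\|_1 .$$

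*Proof.* Both $q_j$ and $fl(v_j)$ round each entry of $v_j$ to an adjacent element of $\mathbb F$. Hence $\|q_j-fl(v_j)\|\le2.01\bar u$. Also $\|w_{j+1}\|\le1.51\|A\|$. The first claim follows from

$$\Delta e_j=(Aq_j-w_{j+1})+(w_{j+1}-QR(:,j+1))$$

and $\eta\ge15\bar u$. For the second, write

$$b_0-AQ_ky=Q_{k+1}\big(R(1,1)e_1-H_ky\big)+\big(b_0-R(1,1)q_1\big)-\Delta y .$$

The singular values of $Q_{k+1}$ lie in $[1-\omega,1+\omega]$, which gives the bound. □

The matrix $[b_0,AQ_k]$ becomes numerically singular as GMRES converges, so a hypothesis on its condition number eventually fails. Corollary 2 has no such hypothesis and remains valid through convergence and breakdown.

## 6 Conclusion

We have shown that polynomial dimension factors are not needed in the error bounds of a Gram-Schmidt process whose leading cost is arbitrarily close to $3nm^2$ flops. Under condition (4.1), sampled compensation, a sparse reorthogonalization and deferred rounding give a loss of orthogonality of at most $22\bar u$ with high probability. This holds for input of any rank and comes with a dimension-free columnwise residual. Finalizing each column immediately costs a factor of order $\sqrt{\ln(20m/\delta)}$ in our bounds.

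Two questions remain. We do not know whether immediate rounding can also attain an absolute constant. It is also open whether the additive costs can be made small enough for problems of practical size.
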